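\documentclass[11pt,oneside]{article}

\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf An Elementary Convergence Proof for Stochastic Fictitious Play\\
in Stochastic Games with Turn-based Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Sayin's convergence theorem for
stochastic fictitious play in stochastic games with turn-based controllers and
zero-sum or identical-interest stage-payoffs. The proof uses no differential
equation, no limit-set theorem of stochastic approximation, and no earlier
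convergence result for repeated games. It has two ingredients: (i) the beliefs can
be replaced by averages of the players' mixed strategies, and (ii) along these
averages, concavity gives one ascent inequality for both payoff structures. The
original statement needs three qualifications, and examples show that it is false
without any one of them.
\end{abstract}

\section{Introduction}

In the stochastic games of \citet{Shapley53}, the players' actions determine both
their current payoffs and the law of the next state. A basic question is whether
simple learning rules lead them to equilibrium. For repeated games, stochastic
fictitious play \citep{FK93} does so in the two-player zero-sum and
identical-interest cases \citep{HS02,HH05}. Related dynamics converge in
stochastic games that have the same one of these structures at all states
\citep{LPX20,SPO22,SZO22,BL22}.

\citet[Theorem 1]{Sayin22} allows the structure to vary with the state, and the
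discount factor with the player, provided that one player controls the transition
at each state. His players learn finite-horizon games of growing length, and his
proof is a backward induction. Each step constructs an equivalent zero-sum or
identical-interest game and invokes the convergence theory for repeated games.
That theory carries most of the weight. It passes to a limiting ordinary
differential equation (o.d.e.), places the limit points of the beliefs in a
chain-recurrent set of the flow \citep{Benaim96}, and identifies such sets by
differentiating Lyapunov functions \citep{HS02,HH05}. The later analysis of a
payoff-based variant in \citep{Sayin23} takes the same route, and I know of no
other proof of the theorem.

Here one lemma, proved from scratch in about a page, replaces all of this except
the induction. The idea is to average the mixed strategies that the players use
instead of the actions they draw. This average moves along a segment toward an
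approximate smoothed best response, so the definition of concavity bounds its
progress. No derivative or Lipschitz estimate for the perturbation or the best
response is needed. The controller's continuation payoff is absorbed into her
concave perturbation, so no equivalent game has to be built. The noise is handled
by one use of the convergence theorem for $L^2$-bounded martingales.

Several ingredients are borrowed. The induction, and the observation that only the
controller's continuation payoff matters, are Sayin's. The two functions that we
track, the perturbed potential and the perturbed duality gap, are the Lyapunov
functions of \citet{HS02} and \citet{HH05}. Discrete-time estimates for the
potential go back to \citet{MS96}. Discrete-time estimates for the gap, with the
entropy as perturbation, appear in \citep{ZZ21,Chen23}, and are the closest
precedents for our zero-sum computation. Subtracting a convergent martingale and
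arguing by level crossings are classical devices; see \citep{Delyon96} and, for
fictitious play, \citep{COP13}. The contribution is to combine these into a
complete elementary proof.

Read literally, the statement in \citep{Sayin22} is false, and it is proved here
with the following qualifications. The first two make explicit what that paper
uses, and the third corrects a step in its proof.
\begin{enumerate}
\item[(a)] A zero-sum game has two players, as in Sayin's proof.
\item[(b)] The auxiliary games at identical-interest states have at most
countably many Nash distributions. Sayin appeals to the stronger property of
isolated equilibria in the text preceding his theorem. For the entropy, the
condition always holds.
\item[(c)] Nothing is claimed about auxiliary games that can never be played.
Such games exist for some periodic transition graphs.
\end{enumerate}

Sections~\ref{sec:game} and~\ref{sec:play} recall the model and the dynamics.
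Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:discussion}, which the proof does not use, justifies (a)--(c), and
Section~\ref{sec:conclusion} concludes.

\section{Stochastic Games}\label{sec:game}

An $n$-player stochastic game $\langle S,A,r,p,\gamma\rangle$ has a finite state
set $S$ and a finite set $A=\prod_i A^i$ of action profiles. Play starts at stage
$0$ in a given state $s_0$. If $a\in A$ is played at state $s$, Player $i$ receives
$r^i(s,a)$ and the next state is $s'$ with probability $p(s'|s,a)$. Player $i$
discounts by $\gamma^i\in[0,1)$. We identify actions with vertices of the simplex
$\Delta(A^i)$, and extend functions on $A$ multilinearly to
$X=\prod_i\Delta(A^i)$.

\begin{definition}
The game has \emph{turn-based controllers} if each state $s$ has a player $i_s$
such that $p(\cdot|s,a)$ depends on $a$ only through $a^{i_s}$.
\end{definition}

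A strategic-form game with payoffs $(r^i)_i$ is \emph{zero-sum} if $n=2$ and
$r^1+r^2=0$. It is \emph{identical-interest} if $r^1=\dots=r^n$.

\subsection{Auxiliary Stage-Game Framework}

We label the stages of a finite-horizon game by the number $m$ of stages that
follow them. If the players use the profile $\pi_m(s)\in X$ at the pair $(m,s)$,
their $Q$-functions and values are given by $v^i_{-1}=0$ and
\begin{equation}\label{eq:bellman}
Q^i_m(s,a)=r^i(s,a)+\gamma^i\sum_{s'}p(s'|s,a)\,v^i_{m-1}(s'),
\qquad v^i_m(s)=Q^i_m(s,\pi_m(s)).
\end{equation}
The \emph{auxiliary game} at $(m,s)$ is the strategic-form game with payoffs
$Q_m(s)=(Q^i_m(s,\cdot))_i$.

\section{Stochastic Fictitious Play}\label{sec:play}

\subsection{Stochastic Fictitious Play for Repeated Games}

Fix $\tau>0$ and continuous, strictly concave perturbations
$\eta^i:\Delta(A^i)\to\mathbb R$ that are smooth in the interior, with gradients
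that blow up at the boundary. For payoffs $Q=(Q^i:A\to\mathbb R)_i$ and $x\in X$,
the \emph{smoothed best response} $B(Q,x)\in X$ is
\[
B^i(Q,x)=\argmax_{\mu\in\Delta(A^i)}\big\{Q^i(\mu,x^{-i})+\tau\eta^i(\mu)\big\}.
\]
The maximizer is unique, so $B$ is continuous in $(Q,x)$ by compactness. We use the
condition on the gradients only to know that $B^i$ gives every action positive
probability.\footnote{If the concave objective were maximal at a boundary point
$\mu$, it would vary by $O(\varepsilon)$ on the small simplex
$(1-\varepsilon)\mu+\varepsilon\Delta(A^i)$. Its gradient at the center of that
simplex would then stay bounded as $\varepsilon\to0$.}

\begin{definition}
A \emph{Nash distribution} of $Q$ is a profile $\pi\in X$ with $\pi=B(Q,\pi)$. A
Nash distribution of the $(\ell+1)$-stage game is a sequence
$(\pi_m)_{m=0}^{\ell}$ in which each $\pi_m(s)$ is a Nash distribution of the game
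$Q_m(s)$ given by \eqref{eq:bellman}.
\end{definition}

Nash distributions exist by Brouwer's theorem. Stochastic fictitious play in a
sequence of games $Q_{(k)}$, with step sizes $\alpha_k$, is the process in $X$
given by
\begin{equation}\label{eq:sfp}
b_k=B(Q_{(k)},x_k),\qquad a_k\sim b_k,\qquad x_{k+1}=x_k+\alpha_k(a_k-x_k).
\end{equation}
Here $Q_{(k)}$ may depend on the history before round $k$, and $a_k$ is drawn from
$b_k$ conditionally on that history.

\subsection{Stochastic Fictitious Play for Stochastic Games}

Time is cut into epochs $t=1,2,\dots$, and epoch $t$ has $t$ substages. The pair
$(m,s)$ is \emph{visited} in epoch $t>m$ if the state at substage $t-m$ is $s$.
Each pair carries beliefs $\hat\pi_m(s)\in X$, initially uniform, payoff estimates
$\hat Q_m(s)$, initially $r(s,\cdot)$, and value estimates $\hat v_m(s)$, with any
uniformly bounded initial values. Put $\hat v_{-1}=0$. At visit number
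$k=0,1,\dots$ to $(m,s)$, the players draw
$a\sim b=B(\hat Q_m(s),\hat\pi_m(s))$ and update, in this order,
\begin{subequations}\label{eq:dyn}
\begin{align}
\hat\pi_m(s)&\gets\hat\pi_m(s)+\alpha_k\big(a-\hat\pi_m(s)\big),\\
\hat v^i_m(s)&\gets\hat Q^i_m\big(s,b^i,\hat\pi^{-i}_m(s)\big),\label{eq:v}\\
\hat Q^i_m(s,\cdot)&\gets(1-\beta_k)\,\hat Q^i_m(s,\cdot)
+\beta_k\Big(r^i(s,\cdot)+\gamma^i\sum_{s'}p(s'|s,\cdot)\,\hat v^i_{m-1}(s')\Big).
\label{eq:Q}
\end{align}
\end{subequations}
These quantities do not change between visits. This is Table~3 of \citep{Sayin22},
where $\hat\pi_m$ and $\hat Q_m$ at the start of epoch $t$ are written
$\hat\pi^{(t)}_{t-m}$ and $\hat Q^{(t)}_{t-m}$.

\section{Convergence Results}\label{sec:main}

Let $\mathcal G$ be the directed graph on $S$ with an edge $s\to s'$ whenever
$p(s'|s,a)>0$ for some $a$. The first two assumptions are those of
\citep{Sayin22}. The third is qualification (b); a condition of the same kind
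appears in \citep[Theorem 3]{SZO22}.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes $\alpha_k,\beta_k\in[0,1]$ tend to zero,
$\sum_k\alpha_k=\sum_k\beta_k=\infty$, and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:count}
If $r(s,\cdot)$ is identical-interest, then each auxiliary game $Q_m(s)$ arising
from a finite-horizon Nash distribution has at most countably many Nash
distributions.
\end{assumption}

Let $d$ be the period of $\mathcal G$. Its cyclic classes give labels
$\kappa(s)\in\mathbb Z/d\mathbb Z$ such that $\kappa(s_0)=0$ and $\kappa$ increases
by one along every edge. Substage $t-m$ of epoch $t$ is stage $t(t+1)/2-1-m$ of the
game. We therefore call $(m,s)$ \emph{reachable} if
\begin{equation}\label{eq:reach}
\kappa(s)\equiv t(t+1)/2-1-m\pmod d
\end{equation}
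for some $t$. The other pairs are never visited, however the players act. If
$\mathcal G$ is aperiodic, all pairs are reachable.

\begin{theorem}\label{thm:main}
Let the players follow \eqref{eq:dyn} in a stochastic game with turn-based
controllers in which each $r(s,\cdot)$ is zero-sum or identical-interest. Under
Assumptions~\ref{as:graph}--\ref{as:count}, there is almost surely a sequence
$(\pi_m,Q_m)_{m\ge0}$ such that
\[
\hat\pi^{(t)}_{t-m}(s)\to\pi_m(s)\quad\text{and}\quad
\hat Q^{(t)}_{t-m}(s)\to Q_m(s)\qquad\text{as }t\to\infty
\]
at every reachable pair $(m,s)$, and, for every $\ell$, $(\pi_m)_{m=0}^\ell$ is a
Nash distribution of the $(\ell+1)$-stage game with $Q$-functions
$(Q_m)_{m=0}^\ell$.
\end{theorem}

We use the following fact about averages. If $\lambda_k\in[0,1]$ and
$\sum_k\lambda_k=\infty$, then
\begin{equation}\label{eq:avg}
z_{k+1}=z_k+\lambda_k(w_k-z_k)\ \text{ and }\ w_k\to w
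\qquad\Longrightarrow\qquad z_k\to w.
\end{equation}
Indeed, $|z_k-w|\le|z_K-w|\prod_{j=K}^{k-1}(1-\lambda_j)+\sup_{j\ge K}|w_j-w|$ for
$k>K$. Let $k\to\infty$ and then $K\to\infty$.

\begin{lemma}\label{lem:main}
Consider \eqref{eq:sfp} with $\alpha_k$ as in Assumption~\ref{as:step}, and fix a
player $c$. Suppose that, almost surely, $Q_{(k)}$ converges to a possibly random
game of the form $Q^i(a)=r^i(a)+g^i(a^c)$, where either $r$ is zero-sum, or $r$ is
identical-interest and $Q$ has at most countably many Nash distributions. Then
$x_k$ and $b_k$ converge almost surely to the same Nash distribution of $Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: Average the mixed strategies.} Put $y_0=x_0$ and
\[
y_{k+1}=y_k+\alpha_k(b_k-y_k).
\]
The martingale $M_k=\sum_{j<k}\alpha_j(a_j-b_j)$ is bounded in $L^2$, so it
converges almost surely. The sequence $z_k=M_k+y_k-x_k$ satisfies
$z_{k+1}=z_k+\alpha_k(M_k-z_k)$. By \eqref{eq:avg} it has the same limit as $M_k$,
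and so $y_k-x_k\to0$. From now on, fix a sample path on which this and the
hypotheses hold. Since $B$ is uniformly continuous on compact sets and
$y_{k+1}-y_k\to0$,
\begin{equation}\label{eq:close}
B(Q,y_k)=b_k+o(1)\qquad\text{and}\qquad B(Q,y_{k+1})=b_k+o(1).
\end{equation}

\emph{Step 2: An ascent inequality.} Put $\theta^c=\tau\eta^c+g^c$ and
$\theta^i=\tau\eta^i$ for $i\ne c$. For $i\neq c$, the term $g^i$ does not depend
on Player $i$'s action. Hence, for every $i$, $B^i(Q,y)$ is the unique maximizer of
$r^i(\cdot,y^{-i})+\theta^i$. Define
\[
\Theta(y)=\sum_i\theta^i(y^i),\qquad
\Psi(y)=\sum_i\max_\mu\big\{r^i(\mu,y^{-i})+\theta^i(\mu)\big\},\qquad
\Gamma=\Psi-\Theta-\sum_i r^i.
\]
The gap $\Gamma$ is continuous and nonnegative on $X$, and its zero set $Z$ is the
set of Nash distributions of $Q$. In the zero-sum case, $\Psi$ is a sum of maxima
of affine functions, so $\Gamma=\Psi-\Theta$ is strictly convex and has at most one
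zero. Thus $Z$ is at most countable in both cases.

Let $W=\Theta+r^1$ in the identical-interest case and $W=\Theta-\Psi$ in the
zero-sum case. We claim that
\begin{equation}\label{eq:ascent}
W(y_{k+1})-W(y_k)\ \ge\ \alpha_k\big(\Gamma(y_k)-o(1)\big).
\end{equation}
Write $y,y_+,b,\alpha$ for $y_k,y_{k+1},b_k,\alpha_k$, and put
$D=\sum_i[r^i(b^i,y^{-i})-r^i(y)]$. By \eqref{eq:close} and by concavity,
respectively,
\[
\Gamma(y)=D+\Theta(b)-\Theta(y)+o(1),\qquad
\Theta(y_+)-\Theta(y)\ge\alpha\big(\Theta(b)-\Theta(y)\big).
\]
It remains to show that $W-\Theta$ increases by at least $\alpha(D+o(1))$. With
identical interests, multilinearity gives $r^1(y_+)-r^1(y)=\alpha D+O(\alpha^2)$.
In the zero-sum case, $b_+=B(Q,y_+)$ attains the maxima in $\Psi(y_+)$ and is a
candidate in $\Psi(y)$, so
\begin{align*}
\Psi(y)-\Psi(y_+)&\ge\sum_i\big[r^i(b_+^i,y^{-i})-r^i(b_+^i,y_+^{-i})\big]\\
&=\alpha\sum_i\big[r^i(b_+^i,y^{-i})-r^i(b_+^i,b^{-i})\big]
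=\alpha\big(D+o(1)\big).
\end{align*}
The last equality uses $b_+=b+o(1)$ and $\sum_ir^i(b)=0=\sum_ir^i(y)$. This proves
\eqref{eq:ascent}.

\emph{Step 3: Convergence.} First, $W(y_k)$ converges. Otherwise, as $Z$ is at most
countable, we can choose $w\notin W(Z)$ strictly between its lower and upper
limits. Then $W(y_k)\ge w>W(y_{k+1})$ for infinitely many $k$. Along these $k$, we
have $W(y_k)\to w$ because $y_{k+1}-y_k\to0$, and $\Gamma(y_k)\to0$ by
\eqref{eq:ascent}. A limit point $z$ of these $y_k$ satisfies $z\in Z$ and
$W(z)=w$, a contradiction.

Next, each coordinate $f(y_k)$ of $y_k$ converges. Otherwise, as $f(Z)$ is compact
and at most countable, we can choose a closed interval $I$ of positive length that
misses $f(Z)$ and lies strictly between the lower and upper limits of $f(y_k)$. By
compactness, $\Gamma\ge2\delta$ on $f^{-1}(I)$ for some $\delta>0$. The sequence
$f(y_k)$ crosses $I$ infinitely often, in steps of size at most $\alpha_k\to0$. So
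there are arbitrarily late runs of indices $k\le j<l$ with $f(y_j)\in I$ and
$\sum_{j=k}^{l-1}\alpha_j\ge|I|/2$. For each sufficiently late run,
\eqref{eq:ascent} gives $W(y_l)-W(y_k)\ge\delta|I|/2$, which contradicts the
convergence of $W(y_k)$.

Hence $y_k\to\pi$ for some $\pi\in X$. Then $x_k\to\pi$ and $b_k\to B(Q,\pi)$, and
\eqref{eq:avg} applied to $y_k$ gives $\pi=B(Q,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that a reachable pair $(m,s)$ is almost surely visited infinitely
often. The updates \eqref{eq:dyn} preserve any common bound
$C\ge\max_i\|r^i\|_\infty/(1-\gamma^i)$ on $|\hat Q|$ and $|\hat v|$. Since $B$ is
continuous and positive, each edge out of the current state is then taken with
conditional probability at least some fixed $\varepsilon>0$. In a strongly
connected graph of period $d$, any two states with the same label are joined by a
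walk of length exactly $L$, if $L$ is a large enough multiple of $d$. Now
\eqref{eq:reach} is unchanged by $t\mapsto t+2d$, so it holds for infinitely many
epochs $t>m+L$. In each of them, $(m,s)$ is visited with conditional probability at
least $\varepsilon^L$, given the earlier epochs. The probability of missing $N$
given such epochs is at most $(1-\varepsilon^L)^N$, and the claim follows.

We now construct $\pi_m$ and $Q_m$ by induction on $m$, and show along the way that
$\hat v_m(s)\to v_m(s)$ at reachable pairs. Start from $\hat v_{-1}=v_{-1}=0$.
Given $v_{m-1}$, define $Q_m$ by \eqref{eq:bellman}, and let $(m,s)$ be reachable.
If $m\ge1$, then $(m-1,s')$ is reachable for each edge $s\to s'$. So the bracket in
\eqref{eq:Q} tends to $Q^i_m(s,\cdot)$, and $\hat Q_m(s)\to Q_m(s)$ by
\eqref{eq:avg}. Moreover, $Q^i_m(s,a)-r^i(s,a)$ depends on $a$ only through
$a^{i_s}$.

The visits to $(m,s)$ occur at finite stopping times, and along them the beliefs
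follow \eqref{eq:sfp}. By Lemma~\ref{lem:main} with $c=i_s$, the beliefs and the
smoothed best responses converge almost surely to a Nash distribution $\pi_m(s)$
of $Q_m(s)$. Then \eqref{eq:v} gives
$\hat v^i_m(s)\to Q^i_m(s,\pi_m(s))=v^i_m(s)$. At an unreachable pair, let
$\pi_m(s)$ be any Nash distribution of $Q_m(s)$. This completes the induction,
which discards only countably many null events.
\end{proof}

\section{Discussion}\label{sec:discussion}

This section shows that none of the qualifications (a)--(c) can be dropped, and
that (b) holds automatically for the entropy.

\medskip\noindent\textbf{Zero-sum Games with More Players:}
The payoffs of any game sum to zero once we add a player whose action is irrelevant
and who pays the others. Their learning is unaffected. Without (a), the one-state
case of the theorem would thus give convergence in all finite games. This is known
to fail, for instance in Jordan's three-player matching game \citep{BH99}.

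\medskip\noindent\textbf{Unreachable Pairs:}
The proof in \citep{Sayin22} asserts that all pairs are visited infinitely often,
whatever the period. Take, however, the deterministic cycle
$s_0\to s_1\to s_2\to s_0$. Since $t(t+1)/2$ is never $2$ modulo $3$, no epoch ends
at $s_1$, and $\hat\pi_0(s_1)$ stays uniform forever. This is not a Nash
distribution if the perturbation is the entropy and the common payoff at $s_1$ is a
nonconstant function of $a^1$ alone.

\medskip\noindent\textbf{A Continuum of Nash Distributions:}
Without Assumption~\ref{as:count}, the beliefs can diverge almost surely. Take two
players with actions $\pm1$, and identify a mixed strategy with its mean. Let
$\tau=1$ and $\gamma^i=1/2$. Give both players the perturbation
$\eta(\xi)=-\xi^2/2-\phi(\xi)$, where $\phi$ is even, continuous on $[-1,1]$ and
smooth inside, and $\phi'$ vanishes on $[0,\frac12]$ and increases strictly to
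$+\infty$ on $[\frac12,1)$. Let $\rho\in(-1,1)$ maximize $\xi+\eta(\xi)$.

There are three states. From $s_0$, play moves to $s_+$ or $s_-$ according to the
sign of Player 1's action $a^1$, and then returns to $s_0$. The common payoffs are
$a^1a^2$ at $s_0$, $a^2-\rho$ at $s_+$, and $0$ at $s_-$. The value estimates start
at zero. The pairs $(1,s_0)$ and $(0,s_\pm)$ are unaffected by all other pairs, and
the visit count of $(0,s_+)$ never exceeds that of $(1,s_0)$.

At $(0,s_+)$, Player 2's actions are independent with mean $\rho$. At $(1,s_0)$,
Player 2's payoff estimate is $a^1a^2$ plus a function of $a^1$. Player 1's is
$a^1a^2+h(1+a^1)$, where $h\gets h+\beta_k(\hat v^1_0(s_+)/4-h)$. For fixed $h$, the
Nash distributions $(\xi,\zeta)$ are the solutions of
\[
\xi=\zeta+\phi'(\zeta),\qquad h=\phi'(\xi)+\phi'(\zeta).
\]
For $h=0$ they form the segment $\xi=\zeta\in[-\frac12,\frac12]$. For $h\ne0$,
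monotonicity shows that there is only one, and that it has $\sign(h)\xi>\frac12$.

Choose deterministic step sizes in rounds $j=1,2,\dots$, each made of three
consecutive nonempty blocks of indices $k$. Time is measured by the visit count of
$(1,s_0)$.
\begin{enumerate}
\item Let $\beta_k=0$, and let $\alpha_k$ continue the sequence
$1,\frac12,\frac13,\dots$ up to some term $1/N_j$. During this block $h$ is frozen,
and $h$ and the beliefs have finitely many possible starting values. By
Lemma~\ref{lem:main}, for large $N_j$ the block ends, with probability at least
$1-2^{-j}$, with $h=0$ or $\sign(h)\,\hat\pi^1_1(s_0)>\frac12$.
\item Let $\alpha_k=\beta_k=0$ for so long that, with probability at least
$1-2^{-j}$, the count of $(0,s_+)$ also passes the first block. In that event,
$\hat v_0^1(s_+)=T_{N_j}/N_j$ throughout the third block. Here $T_N$ is the sum of
$a^2-\rho$ over the first $N$ visits to $(0,s_+)$ with $\alpha_k>0$.
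\item Let $\alpha_k=0$ and $\beta_k=1/j$, for at least $j$ indices and for so long
that, in the same event, $h$ acquires the sign of $T_{N_j}$ whenever
$T_{N_j}\neq0$. This is possible since $h$ is bounded and $T_{N_j}$ has finitely
many values.
\end{enumerate}
Assumptions~\ref{as:graph} and~\ref{as:step} hold. The sequence $T_N$ is a
nondegenerate centered random walk. By the central limit theorem and Kolmogorov's
zero-one law, $T_{N_j}/\sqrt{N_j}$ is almost surely unbounded above and below. By
the Borel--Cantelli lemma, $\hat\pi^1_1(s_0)$ is therefore almost surely above
$\frac12$ infinitely often and below $-\frac12$ infinitely often.

\medskip\noindent\textbf{The Entropy:}
If each $\eta^i$ is the entropy, every finite game has finitely many Nash
distributions for every $\tau>0$, so Assumption~\ref{as:count} holds. The argument
is the one recently used for critical points of Gaussian mixtures
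\citep{AR26,Okuno26}, which Okuno credits to Wang. It rests on a theorem of
\citet{Ax71}: if $N\ge1$ and $z_1,\dots,z_N\in t\,\mathbb C[[t]]$ are linearly
independent over $\mathbb Q$, then
$\mathbb C(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})$ has transcendence degree at least
$N+1$ over $\mathbb C$.

The Nash distributions form a compact real-analytic subset of the interior of $X$,
defined by
\[
\tau\log\frac{\pi^i(a)}{\pi^i(a')}=Q^i(a,\pi^{-i})-Q^i(a',\pi^{-i})
\qquad\text{for all }i\text{ and }a,a'\in A^i.
\]
Such a set is a finite union of connected analytic manifolds \citep{BM88}, so if it
is infinite it contains a nonconstant analytic arc $\pi(t)$. Along the arc, the
logarithms above, less their values at $t=0$, generate a nonzero free abelian
group. Let $z_1,\dots,z_N$ be a basis. The field
$F=\mathbb C(e^{z_1},\dots,e^{z_N})$ contains all ratios $\pi^i(a)/\pi^i(a')$, hence
all coordinates of $\pi$, and hence, by the equations, all the $z_l$. But $F$ has
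transcendence degree at most $N$, contrary to Ax's theorem.

\section{Conclusion}\label{sec:conclusion}

Sayin's theorem follows by backward induction from the ascent inequality
\eqref{eq:ascent}. Once the mixed strategies are averaged in place of the actions,
that inequality needs only concavity, multilinearity and the continuity of the
smoothed best response. In particular, Lemma~\ref{lem:main} holds for all
continuous, strictly concave perturbations, including those whose smoothed best
responses are not Lipschitz.

\begin{thebibliography}{99}
\small

\bibitem[Am\'endola and Rodriguez(2026)]{AR26}
C.~Am\'endola and J.~I. Rodriguez.
A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is
finite. arXiv:2608.28558, 2026.

\bibitem[Ax(1971)]{Ax71}
J.~Ax. On Schanuel's conjectures.
\emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Baudin and Laraki(2022)]{BL22}
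L.~Baudin and R.~Laraki.
Smooth fictitious play in stochastic games with perturbed payoffs and unknown
transitions. arXiv:2207.03109, 2022.

\bibitem[Bena\"im(1996)]{Benaim96}
M.~Bena\"im. A dynamical system approach to stochastic approximations.
\emph{SIAM Journal on Control and Optimization}, 34:437--472, 1996.

\bibitem[Bena\"im and Hirsch(1999)]{BH99}
M.~Bena\"im and M.~W. Hirsch.
Mixed equilibria and dynamical systems arising from fictitious play in perturbed
games. \emph{Games and Economic Behavior}, 29:36--72, 1999.

\bibitem[Bierstone and Milman(1988)]{BM88}
E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets.
\emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem[Candogan et~al.(2013)]{COP13}
O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo. Dynamics in near-potential games.
\emph{Games and Economic Behavior}, 82:66--90, 2013.

\bibitem[Chen et~al.(2023)]{Chen23}
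Z.~Chen, K.~Zhang, E.~Mazumdar, A.~Ozdaglar, and A.~Wierman.
A finite-sample analysis of payoff-based independent learning in zero-sum
stochastic games. arXiv:2303.03100, 2023.

\bibitem[Delyon(1996)]{Delyon96}
B.~Delyon. General results on the convergence of stochastic algorithms.
\emph{IEEE Transactions on Automatic Control}, 41:1245--1255, 1996.

\bibitem[Fudenberg and Kreps(1993)]{FK93}
D.~Fudenberg and D.~M. Kreps. Learning mixed equilibria.
\emph{Games and Economic Behavior}, 5:320--367, 1993.

\bibitem[Hofbauer and Hopkins(2005)]{HH05}
J.~Hofbauer and E.~Hopkins. Learning in perturbed asymmetric games.
\emph{Games and Economic Behavior}, 52:133--152, 2005.

\bibitem[Hofbauer and Sandholm(2002)]{HS02}
J.~Hofbauer and W.~H. Sandholm.
On the global convergence of stochastic fictitious play.
\emph{Econometrica}, 70:2265--2294, 2002.

\bibitem[Leslie et~al.(2020)]{LPX20}
D.~S. Leslie, S.~Perkins, and Z.~Xu.
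Best-response dynamics in zero-sum stochastic games.
\emph{Journal of Economic Theory}, 189:105095, 2020.

\bibitem[Monderer and Shapley(1996)]{MS96}
D.~Monderer and L.~S. Shapley.
Fictitious play property for games with identical interests.
\emph{Journal of Economic Theory}, 68:258--265, 1996.

\bibitem[Okuno(2026)]{Okuno26}
A.~Okuno.
Unconditional finiteness of the number of critical points of Gaussian mixture
densities. arXiv:2608.30334, 2026.

\bibitem[Sayin(2022)]{Sayin22}
M.~O. Sayin.
On the global convergence of stochastic fictitious play in stochastic games with
turn-based controllers. arXiv:2204.01382 (corrected version), 2022.

\bibitem[Sayin(2023)]{Sayin23}
M.~O. Sayin.
Finite-horizon approximations and episodic equilibrium for stochastic games.
arXiv:2310.07256, 2023.

\bibitem[Sayin et~al.(2022a)]{SPO22}
M.~O. Sayin, F.~Parise, and A.~Ozdaglar.
Fictitious play in zero-sum stochastic games.
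\emph{SIAM Journal on Control and Optimization}, 60:2095--2114, 2022.

\bibitem[Sayin et~al.(2022b)]{SZO22}
M.~O. Sayin, K.~Zhang, and A.~Ozdaglar.
Fictitious play in Markov games with single controller. arXiv:2205.11389, 2022.

\bibitem[Shapley(1953)]{Shapley53}
L.~S. Shapley. Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem[Zhao and Zhu(2021)]{ZZ21}
R.~Zhao and Q.~Zhu.
A generalized Frank--Wolfe method with ``dual averaging'' for strongly convex
composite optimization. arXiv:2106.15786, 2021.

\end{thebibliography}

\end{document}
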